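# Optimal Round Complexity of Phase Retrieval with Outliers via Median Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-truncated algorithms for phase retrieval discard the measurements with large residuals, update the estimate, and repeat. Their known guarantees use $O(\log(1/\epsilon))$ rounds of pruning to reach accuracy $\epsilon$. We ask how many rounds a small constant fraction of outliers really forces, and show that the answer is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
The upper bound keeps the truncation rule of Zhang, Chi and Liang and refits by least squares. Given $n\log(1/\epsilon)$ Gaussian measurements in dimension $n$, it holds simultaneously for all signals and all outliers. The lower bound holds for every statistical query algorithm with polynomially many queries of inverse-polynomial tolerance, even if the missing signs are revealed. More generally, with outlier fraction $s$, $T\ge2$ rounds, and $n^k$ queries of tolerance $n^{-k}$, the optimal error is $(s/(kT))^{\Theta(T)}$ over a wide range of parameters.

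## 1 Introduction

In phase retrieval with outliers, a signal $x\in\mathbb R^n$ is observed through
$$y_i=(a_i^Tx)^2+w_i+\eta_i,\qquad i=1,\dots,m. \tag{1}$$
The vectors $a_i$ are independent $\mathcal N(0,I_n)$, and $w$ is bounded noise. The outlier vector $\eta$ has at most $sm$ nonzero entries, whose locations and values may depend on $x$ and on all the $a_i$.

For clean data, spectral initialization followed by gradient descent recovers $\pm x$ [2, 3]. Zhang, Chi and Liang [1] made this scheme robust by ignoring, at each iteration, the samples whose residuals greatly exceed the median residual. Their algorithms, median-TWF and median-RWF, converge linearly when $s$ is a small constant and $m\gtrsim n\log n$.

### 1.1 The Number of Pruning Rounds

The retained set in [1] is recomputed at every iteration, and each recomputation requires another look at the data. How often must the samples be pruned?

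One might expect $\log(1/\epsilon)$ prunings to be necessary. For any given iterate, an adversary can place all its outliers just below the threshold, so that even an exact fit to the retained samples gains only a constant factor. However, the adversary chooses its outliers once, while the median passes through many scales.

### 1.2 Charging Each Outlier to One Scale

An outlier far above the current median is pruned, and one far below it is nearly harmless. Suppose that a fraction $s_t$ of the samples are outliers at the scale of round $t$. A least-squares refit should then multiply the error by about $s_t$. Since $\sum_t s_t\lesssim s$, the product of $T$ such factors should be at most about $(s/T)^T$. We prove this, and we construct outliers, spread evenly over the scales, against which no algorithm based on approximate averages does substantially better.

**Main Result (informal):** Median truncation with least-squares refitting reaches accuracy $\epsilon$ in $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ rounds. This is optimal, including the leading constant, among algorithms that see the data through polynomially many averages of inverse-polynomial precision.

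The gain over [1] is in rounds of access to the data. A refit costs $O(mn^2)$ operations, against $O(mn)$ for a gradient step.

### 1.3 Related Work

Later work on robust phase retrieval includes sharp outlier thresholds for least absolute deviations [4], corrupted measurement vectors [5], and adaptive step sizes [6]. The prox-linear method of Duchi and Ruan [7] converges quadratically. Each of its steps, like each step of the method of Kim and Lee [8], solves a nonsmooth convex program over the whole data set. Our lower bound applies to the total work of these inner solvers when they are implemented through averages.

Alternating between trimming and least squares is a classical idea [9]. For regression with adversarial responses, linear convergence was proved by Bhatia, Jain and Kar [10] and by Shen and Sanghavi [11], and for reweighted least squares in [12]. Superlinear convergence is known for mixtures without adversarial corruption [11], and in a neighborhood whose size depends on the smallest outlier [13]. To our knowledge, all earlier guarantees for such methods that are uniform over outlier magnitudes are linear. Dividing a fault budget among rounds has a precedent in Fekete's work on Byzantine approximate agreement [14].

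The statistical query model is due to Kearns [15]. Dagan and Feldman [16] proved one-round lower bounds for margin classification and convex linear models. Our lower bound builds on the moment-matching method of Diakonikolas, Kane and Stewart [17], which was extended to singular distributions in [18]. The closest lower bound is that of Diakonikolas, Gao, Kane, Pensia and Xie [19]. For regression with contaminated responses and dense Gaussian noise of level $\sigma$, they exhibit a barrier at error $\sigma s$. That barrier disappears in our noiseless setting, where the obstruction is the number of rounds. Revealing one hidden direction per round is a device from parallel convex optimization [20].

### 1.4 Paper Organization and Notations

Section 2 states the algorithm and the results, and Section 3 collects the tools. Sections 4 and 5 prove the upper and lower bounds. The tools are proved in the Appendix.

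We write $\mathrm{dist}(z,x)=\min\|z\pm x\|$, $\mathrm{sgn}(0)=1$ and $b=\sqrt{\max(y,0)}$. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. The integral of $F$ against $\mu$ is $\mu[F]$. The letters $c,C$ denote positive absolute constants.

Let $\psi(p)=p\log(e/p)$ on $[0,1]$ and $\psi(p)=1$ for $p>1$. This function is nondecreasing, concave and subadditive, and $\psi(Lp)\le L\psi(p)$ for $L\ge1$.

## 2 Algorithm and Performance Guarantees

### 2.1 Median-LS Algorithm

The initialization and the truncation rule below are those of median-RWF [1]. Only the update differs: the truncated gradient is preconditioned by the Gram matrix of the retained samples.

> **Algorithm 1 (median-LS).**
>
> **Initialization.** Let $\lambda_0^2=\mathrm{med}(y)/\theta$, where $\theta\approx0.455$ is the median of $\chi_1^2$. Let $z^{(0)}$ be a leading eigenvector, of length $\lambda_0$, of
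> $$Y=\frac1m\sum_i y_ia_ia_i^T\mathbf 1_{\{|y_i|\le9\lambda_0^2\}}.$$
>
> **Refitting loop.** For $t=0,1,\dots$, set
> $$M_t=\mathrm{med}\big\{\,|b_i-|a_i^Tz^{(t)}||\,\big\},\qquad \mathcal T_t=\big\{i:|b_i-|a_i^Tz^{(t)}||\le5M_t\big\},$$
> $$z^{(t+1)}=\arg\min_z\sum_{i\in\mathcal T_t}\big(a_i^Tz-b_i\,\mathrm{sgn}(a_i^Tz^{(t)})\big)^2.$$

### 2.2 Rounds of Statistical Queries

For a unit vector $x$, let $\mathcal P_s(x)$ be the set of laws $P$ of $(a,y)$ with $a\sim\mathcal N(0,I_n)$ and $P\{y\ne(a^Tx)^2\}\le s$.

A *$(T,k)$-algorithm* submits at most $n^k$ measurable functions $\phi(a,y)\in[-1,1]$ in $T$ batches, called rounds. For each function, an oracle returns $P[\phi]$ with error at most $n^{-k}$. A batch may depend on all earlier answers. Randomness and unlimited computation are allowed.

Let $\mathsf{err}(T,k,s)$ be the infimum of those $\epsilon$ for which some $(T,k)$-algorithm achieves $\mathrm{dist}(\hat x,x)\le\epsilon$ with probability at least $1/2$, for every unit $x$, every $P\in\mathcal P_s(x)$ and every oracle.

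### 2.3 Performance Guarantees

Below, $s_0$ is a sufficiently small absolute constant, and $c_0,k_0,n_0$ are sufficiently large ones.

**Theorem 1 (Convergence of median-LS).** Let $m\ge c_0n$. With probability at least $1-Ce^{-n}$, the following holds simultaneously for all $x\ne0$, all $\eta$ with $\|\eta\|_0\le s_0m$, all $w$ with $\|w\|_\infty\le c\|x\|^2$, and all $t\ge1$:
$$\mathrm{dist}(z^{(t)},x)\le\min\Big\{\frac12,\ C\Big(\frac{\log(et)}t+\frac nm\log^2\frac mn\Big)\Big\}^t\|x\|+C\sqrt{\|w\|_\infty}.$$

For $w=0$, the relative error is thus at most $t^{-(1-o(1))t}$ as long as $t\le m/n$. If $m\ge n\log(1/\epsilon)$, then $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations give relative error $\epsilon$. For inverse-polynomial accuracy, this is the sample size $O(n\log n)$ assumed in [1].

**Theorem 2 (Lower bound).** Let $n\ge n_0$, $1\le T\le n/2$, $1\le k\le n^{1/3}$ and $0<s\le1/2$. For every $(T,k)$-algorithm there are a unit vector $x$, a law $P\in\mathcal P_s(x)$ and an oracle such that, with probability at least $1-17/n$,
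$$\mathrm{dist}(\hat x,x)\ge\Big(\frac{cs}{k^3T}\Big)^T. \tag{2}$$
The same holds for linear regression, where the clean label is $a^Tx$.

**Theorem 3 (Matching upper bounds).** Let $n\ge n_0$, $1\le T\le n/2$, $k_0\le k\le n^{1/3}$ and $1/n\le s\le s_0$. Then
$$\mathsf{err}(T,k,s)\le\min\Big\{\Big(\frac{Cs}T\log^2\frac Ts\Big)^T,\ \Big(\frac C{\sqrt k}\Big)^{T-1}\Big\}.$$
The first bound is attained in polynomial time by a version of median-LS that uses one round per iteration.

Taking logarithms in Theorems 2 and 3 gives the round complexity.

**Corollary 1.** In the range of Theorem 3, if $T\ge2$, then
$$\log\frac1{\mathsf{err}(T,k,s)}\asymp T\log\frac{kT}s.$$
For fixed $k\ge k_0$ and $0<s\le s_0$, as $\epsilon\to0$ with $n\ge\log(1/\epsilon)$, the least number of rounds that achieves error $\epsilon$ is
$$(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

The lower bound also has a form with actual samples and no oracle.

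**Corollary 2.** Suppose that each of $m$ sensors holds one independent sample from $P$ and speaks in one of $T$ rounds. It sends $\ell$ bits, computed from its sample and the messages of earlier rounds. In the range of Theorem 2, if $m2^\ell\le n^k/4$, then for every such protocol there are a unit $x$ and $P\in\mathcal P_s(x)$ for which (2) holds with probability greater than $1/2$.

**Remark.** The rounds are forced by outliers that depend on the measurement vectors. Suppose that $s\le s_0$ and that the law of $y$ given $a$ depends only on $a^Tx$, as it does for clean data or independent outliers. By symmetry, the matrix in Lemma 2(b) below then has exact leading eigenvector $x$. One round gives error $O(n^{1-k/2})$, by (8).

## 3 Preliminaries and Proof Roadmap

The upper bounds come from a deterministic argument that applies to both empirical and population measures. The lower bound iterates a construction that hides one small perturbation of the signal for one round.

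### 3.1 Regularity and Initialization

Fix $K=1000$.

**Definition 1.** Let $0\le\kappa\le1$. A probability measure $\mu$ on pairs $(a,y)$ is *$\kappa$-regular* if, for all unit $u$, all events $E$, all $x\ne0$ and all $z$:

- **(R1)** $\mu[(a^Tu)^2\mathbf 1_E]\le K(\psi(\mu(E))+\kappa)$;
- **(R2)** $\mu[(a^Tu)^2\mathbf 1_E]\ge1/K$ whenever $\mu(E)\ge1/4$;
- **(R3)** $\mu\{(a^Tx)(a^Tz)\le0\}\le\|z-x\|/\|x\|+\kappa$.

In particular, $\mu[(a^Tu)^2]\le2K$.

**Lemma 1.** Every law with $a\sim\mathcal N(0,I_n)$ is $0$-regular. If $m\ge c_0n$, there is an event $\Omega$ of probability at least $1-Ce^{-n}$ on which the empirical measure is $C\psi(n/m)$-regular for every choice of labels.

*Proof.* See Appendix A.1.

**Lemma 2.**

(a) For every $\delta>0$ there is $c_\delta>0$ such that, on $\Omega$, we have $\mathrm{dist}(z^{(0)},x)\le\delta\|x\|$ whenever $s+n/m+\|w\|_\infty/\|x\|^2\le c_\delta$.

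(b) There are absolute constants $\beta_1>3/2$ and $\beta_2$ such that every $P\in\mathcal P_s(x)$ satisfies
$$\big\|P[y\mathbf 1_{\{|y|\le9\}}aa^T]-\beta_1xx^T-\beta_2I\big\|\le C\psi(s).$$

*Proof.* See Appendix A.2. Part (a) is a uniform version of [1, Proposition 2].

### 3.2 Hiding a Perturbation

**Definition 2.** Two real random variables $r,r'$, each jointly distributed with $g=(g_1,g_2)\sim\mathcal N(0,I_2)$, are *$D$-matched* if
$$\mathbb E[f(r)p(g)]=\mathbb E[f(r')p(g)]$$
for all bounded measurable $f$ and all polynomials $p$ of degree at most $D$.

In the next lemma, a fraction $\beta$ of uninformative labels is reshaped to conceal the change from $g_1$ to $g_1+\rho g_2$. It also conceals a new supply of uninformative labels at scale $\rho$, which is what allows the construction to be iterated.

**Lemma 3.** Let $D\ge1$ be an integer, $0<\beta\le1/2$, and $\rho=c_1\beta/D^3$ for a small absolute constant $c_1$. Let $R\sim\mathcal N(0,25D)$ be independent of $g$. There is a conditional law for a variable $\tilde R$ given $g$ such that
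$$r=\begin{cases}R&\text{w.p. }\beta,\\ g_1&\text{w.p. }1-\beta,\end{cases}\qquad r'=\begin{cases}\tilde R&\text{w.p. }\beta,\\ g_1+\rho R&\text{w.p. }\beta(1-\beta),\\ g_1+\rho g_2&\text{w.p. }(1-\beta)^2\end{cases}$$
are $D$-matched. The cases are selected independently of all other variables.

*Proof.* See Appendix B.1.

For $V\in\mathbb R^{N\times2}$ with orthonormal columns, let $Q_V$ be the law of $(r,\,Vg+(I-VV^T)Z)$, where $Z\sim\mathcal N(0,I_N)$ is independent of $(r,g)$. Define $Q'_V$ in the same way from $r'$.

**Lemma 4.** Let $r,r'$ be $D$-matched, let $N\ge19$, and let $V$ be uniformly random. Every measurable $\phi$ with $|\phi|\le1$ satisfies
$$\mathbb E_V\big(Q_V[\phi]-Q'_V[\phi]\big)^2\le32(D+2)\Big(\frac{4(D+1)}N\Big)^{(D+1)/2}.$$

*Proof.* See Appendix B.2. This is a labeled form of the principle in [17, 18], and we give a direct proof.

## 4 Proofs of the Upper Bounds

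### 4.1 The Charging Argument

Let $\mu$ be $\kappa$-regular, $\|x\|=1$ and $\omega\ge0$. Put
$$d=\big|b-|a^Tx|\big|,\qquad S=\{d>\omega\},$$
and assume $\mu(S)\le s\le1/8$. The magnitude $d$ of an outlier does not depend on the iterate.

For an iterate $z$, write $h=z-x$ and $\sigma=\|h\|$. For a threshold $\lambda\ge0$, define
$$\mathcal T=\{|b-|a^Tz||\le\lambda\},\qquad G=\mu[aa^T\mathbf 1_{\mathcal T}],\qquad \nabla=\mu\big[(a^Tz-b\,\mathrm{sgn}(a^Tz))\,a\mathbf 1_{\mathcal T}\big].$$
The residual $|b-|a^Tz||$ differs from $d$ by at most $|a^Th|$. Markov's inequality gives $\mu\{|a^Th|>90\sigma\}\le1/4$, so
$$\mu(\mathcal T)\ge5/8\quad\text{whenever }\lambda\ge\omega+90\sigma. \tag{3}$$

Call a step $z\mapsto z^+$ *admissible* if, for some $\lambda$,
$$\mu(\mathcal T)\ge\tfrac14,\qquad\lambda\le K(\sigma+\omega),\qquad\|z^+-(z-G^{-1}\nabla)\|\le\kappa\lambda.$$
The first condition and (R2) give $\|G^{-1}\|\le K$.

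**Lemma 5.** There is an absolute constant $C_1\ge1$ such that, for every admissible step and every $r\ge0$,
$$\|z^+-x\|\le C_1r+C_1(\sigma+\omega)\big[\psi(\mu(\mathcal T\cap\{d>r\}))+\psi(\sigma)+\psi(\kappa)\big].$$

*Proof.* Let $e=b\,\mathrm{sgn}(a^Tz)-a^Tx$. Then $\nabla=Gh-\mu[ea\mathbf 1_{\mathcal T}]$, and therefore
$$z-G^{-1}\nabla-x=G^{-1}\mu[ea\mathbf 1_{\mathcal T}].$$
Let $E$ be the part of $\mathcal T$ on which $d>r$ or $(a^Tx)(a^Tz)\le0$. Fix a unit vector $u$.

On $\mathcal T\setminus E$ we have $|e|=d\le r$. This set contributes at most $\sqrt{2K}\,r$ to $\mu[|e||a^Tu|\mathbf 1_{\mathcal T}]$.

On $E$ we have $|e|\le|a^Th|+\lambda$, because $|e-a^Th|$ equals the residual. Put $\Gamma=K(\psi(\mu(E))+\kappa)$, so that $\Gamma\ge\mu(E)$. By Cauchy–Schwarz and (R1), the set $E$ contributes at most $(\sigma+\lambda)\Gamma$.

Finally, (R3) gives $\mu(E)\le\mu(\mathcal T\cap\{d>r\})+\sigma+\kappa$. The claim follows from admissibility, the subadditivity of $\psi$, and $\kappa\le\psi(\kappa)$. ∎

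**Proposition 1.** There are absolute constants $A,\delta_0>0$ with $A\delta_0\le1$ such that the following holds. Let $\sigma_t=\|z^{(t)}-x\|$ along a sequence of admissible steps, and suppose $s,\kappa,\omega,\sigma_0\le\delta_0$. Then for every $T\ge1$,
$$\sigma_T\le\max\Big\{A\omega,\ \sigma_0\min\Big\{\frac12,\ C\psi\Big(\frac{s+\sigma_0}T+\kappa\Big)\Big\}^T\Big\}.$$

*Proof.* Set $A=4C_1$ and $\varepsilon_0=3C_1\psi(A\delta_0)$. By choosing $\delta_0$ small, we can make $\varepsilon_0$ smaller than any prescribed constant.

*Step 1: linear contraction.* If $\sigma_t\le A\delta_0$, Lemma 5 with $r=\omega$ gives
$$\sigma_{t+1}\le C_1\omega+\varepsilon_0(\sigma_t+\omega)\le\tfrac12\max(\sigma_t,A\omega).$$
Thus every $\sigma_t$ is at most $A\delta_0$, and the bound $\sigma_t\le A\omega$ persists once it holds. We may therefore assume $\sigma_t>A\omega$ for all $t\le T$. Then $\rho_t:=\sigma_{t+1}/\sigma_t\le1/2$ for $t<T$.

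*Step 2: small outliers.* Apply Lemma 5 with $r=\sigma_{t+1}/A>\omega$, and move the term $C_1r=\sigma_{t+1}/4$ to the left. With $E_t=\mathcal T_t\cap\{Ad>\sigma_{t+1}\}\subseteq S$, we obtain
$$\rho_t\le3C_1\big[\psi(\mu(E_t))+\psi(\sigma_t)+\psi(\kappa)\big]\le3\varepsilon_0. \tag{4}$$

*Step 3: large outliers.* For $1\le t<T$, the set $E_t$ is covered by
$$W_t=\{\sigma_{t+1}<Ad\le\sigma_{t-1}\}\quad\text{and}\quad U_t=\mathcal T_t\cap\{Ad>\sigma_{t-1}\}.$$
By (4), the threshold at step $t$ is at most $2K\sigma_t\le6K\varepsilon_0\sigma_{t-1}\le\sigma_{t-1}/(2A)$. Hence $|a^T(z^{(t)}-x)|>\sigma_{t-1}/(2A)$ on $U_t$. Markov's inequality gives
$$\mu(U_t)\le8KA^2\rho_{t-1}^2. \tag{5}$$
For $\rho\le3\varepsilon_0$ and $\varepsilon_0$ small, $3C_1\psi(8KA^2\rho^2)\le\rho/2$. Set $W_0=S$ and $\rho_{-1}=0$. Then (4) and (5) give
$$\rho_t\le3C_1\big[\psi(\mu(W_t))+\psi(\sigma_t)+\psi(\kappa)\big]+\tfrac12\rho_{t-1},\qquad 0\le t<T. \tag{6}$$

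*Step 4: summation.* The sets $W_t$ lie in $S$. Since $\sigma_t$ is decreasing, each point belongs to at most three of them. Thus $\sum_t\mu(W_t)\le3s$, and also $\sum_t\sigma_t\le2\sigma_0$. Summing (6) and using the concavity of $\psi$,
$$\frac1T\sum_{t<T}\rho_t\le6C_1\Big[\psi\Big(\frac{3s}T\Big)+\psi\Big(\frac{2\sigma_0}T\Big)+\psi(\kappa)\Big]. \tag{7}$$
Apply the arithmetic–geometric mean inequality to $\sigma_T/\sigma_0=\prod_{t<T}\rho_t$. ∎

### 4.2 Proof of Theorem 1

Work on $\Omega$. Rescale so that $\|x\|=1$, and choose the sign of $x$ nearest to $z^{(0)}$. Let $\mu$ be the empirical measure, and put $\kappa=C\psi(n/m)$ and $\omega=\sqrt{\|w\|_\infty}$. Every sample with $\eta_i=0$ has $d\le\omega$.

The threshold $5M_t$ retains at least half of the samples. By (3), it is at most $450(\sigma_t+\omega)$. The least-squares update equals $z-G^{-1}\nabla$, so every step is admissible.

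Lemma 2(a) gives $\sigma_0\le\delta_0$. The theorem now follows from Proposition 1, since $\psi(\kappa)\le C(n/m)\log^2(m/n)$. ∎

### 4.3 Proof of Theorem 3

Let $\tau=n^{-k}$. Clipping a function $F$ at $\pm\tau^{-1/2}$ changes its mean by at most $P[F^2]\sqrt\tau$. After rescaling, one query therefore determines $P[F]$ with error at most
$$(1+P[F^2])\sqrt\tau. \tag{8}$$
In the first round, estimate the entries of the matrix in Lemma 2(b) and take a unit leading eigenvector. By the Davis–Kahan theorem, its error, after choosing the sign of $x$, is $\sigma_0\le C(\psi(s)+n\sqrt\tau)\le C\psi(s)$.

**The first bound.** Put $\kappa=s/T\ge n^{-2}$ and $\omega=\kappa^T$. In each later round, consider all thresholds $\lambda=2^j\omega\le200$ with $j\ge0$. For all of them at once, query $P(\mathcal T)$ and the entries of $G$ and $\nabla/\lambda$. The total number of queries is $O(T^2n^2\log n)\le n^k$.

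Select the smallest $\lambda$ whose reported mass is at least $1/2$, and set $z^+=z-\hat G^{-1}\hat\nabla$. Proposition 1 shows inductively that $\sigma\le1$. By (3), the selected threshold exists and is at most $2(\omega+90\sigma)$. Its true mass is at least $1/4$.

The queried entries have second moments at most $3$, and $\|\nabla\|\le\lambda$. For $k\ge7$, (8) gives
$$\|\hat G^{-1}\hat\nabla-G^{-1}\nabla\|\le Cn\sqrt\tau\,\lambda\le\kappa\lambda.$$
Thus the step is admissible.

The case $T=1$ is the initialization. For $T\ge2$, Proposition 1 bounds the error after $T-1$ steps by
$$A\Big(\frac sT\Big)^T+C\psi(s)\Big[C\psi\Big(\frac{\psi(s)}T\Big)\Big]^{T-1}.$$
Now use $\psi(\psi(s)/T)\le\log(e/s)\,\psi(s/T)$ and $\psi(s)\le2^T\psi(s/T)$.

**The second bound.** Suppose we know that $\|z-x\|\le\bar\sigma\le10^{-4}$, and that $s\le10^{-4}$. It suffices to reduce $\bar\sigma$ by a factor $C/\sqrt k$ in one round. Put
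$$r=\frac{b\,\mathrm{sgn}(a^Tz)-a^Tz}{\bar\sigma},\qquad u_*=\frac{x-z}{\bar\sigma},\qquad\mathcal T=\{|r|\le2\},\qquad\mathcal L(u)=P[|r-a^Tu|\mathbf 1_{\mathcal T}].$$
By (R3), $r=a^Tu_*$ outside an event $E$ of probability at most $2\cdot10^{-4}$. In particular, $P(\mathcal T\setminus E)\ge1/2$. A standard Gaussian lies in $[-0.1,0.1]$ with probability at most $0.08$, so
$$\mathcal L(u)-\mathcal L(u_*)\ge P\big[|a^T(u-u_*)|(\mathbf 1_{\mathcal T\setminus E}-\mathbf 1_E)\big]\ge0.02\|u-u_*\|. \tag{9}$$

For even $D$, truncating the Chebyshev series of $|t|$ gives a polynomial $p_0$ of degree $D$ with error at most $1/D$ on $[-1,1]$. Its coefficients are at most $C^D$ in absolute value, and $|p_0(t)|\le2(2|t|)^D$ for $|t|>1$. Let $L=12\sqrt D$ and $p(t)=Lp_0(t/L)$. For all real $t$,
$$\big|p(t)-|t|\big|\le L/D+3L(2|t|/L)^D.$$
If $\|u\|\le1$, the $D$-th moment of $(r-a^Tu)\mathbf 1_{\mathcal T}$ is at most $(3\sqrt D)^D$. Hence $P[p(r-a^Tu)\mathbf 1_{\mathcal T}]$ is within $C/\sqrt D$ of $\mathcal L(u)$.

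This polynomial in $u$ is a combination of the at most $(n+2)^D$ moments of $(r,a)$ on $\mathcal T$ of degree at most $D$. On the unit ball its coefficients are $n^{O(D)}$, as are the second moments of the monomials. Take $D=2\lfloor ck\rfloor$ with $c$ small. By (8), one round then determines $\mathcal L$ on the unit ball to within $C/\sqrt k$.

Let $\hat u$ minimize the estimate on that ball. By (9), $\|z+\bar\sigma\hat u-x\|\le C\bar\sigma/\sqrt k$. ∎

## 5 Proofs of the Lower Bounds

### 5.1 Proof of Theorem 2

It suffices to treat linear regression, since a query may square the label.

**The hard laws.** Set $D=\lceil28k\rceil$, $\beta=s/(T+1)$ and $\rho=c_1\beta/D^3$. Draw a uniformly random orthonormal system $v_1,\dots,v_{T+1}$, and define
$$x=\sum_{j=1}^{T+1}\rho^{j-1}v_j,\qquad g_j=a^Tv_j,\qquad X_t=\sum_{j\le t}\rho^{j-1}g_j.$$
The norm of $x$ is a deterministic number in $[1,3/2]$. At the end we divide $x$ and all labels by it.

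Let $J$ be independent of everything else, with $\mathbb P(J=j)=\beta(1-\beta)^{j-1}$ for $j\ge1$. Let $R\sim\mathcal N(0,25D)$ be independent. For $j\le T$, generate $\tilde R_j$ from $(g_j,g_{j+1})$ by the conditional law in Lemma 3. For $1\le t\le T+1$, let $P_t$ be the law of $(a,\xi_t)$, where
$$\xi_t=\begin{cases}X_{J-1}+\rho^{J-1}\tilde R_J,&J<t,\\ X_{t-1}+\rho^{t-1}R,&J=t,\\ X_t,&J>t.\end{cases}$$
The law $P_t$ depends only on $v_1,\dots,v_t$. The true law is $P=P_{T+1}$. Its label equals $a^Tx$ unless $J\le T+1$, an event of probability at most $s$.

**Consecutive laws are indistinguishable.** Fix $t\le T$ and $v_1,\dots,v_{t-1}$. Let $\phi$ be a query that does not depend on the remaining directions.

The labels $\xi_t$ and $\xi_{t+1}$ agree on $\{J<t\}$. Conditionally on $J\ge t$, they have the form
$$X_{t-1}+\rho^{t-1}r\qquad\text{and}\qquad X_{t-1}+\rho^{t-1}r',$$
where $r,r'$ are the variables of Lemma 3 for the pair $(g_t,g_{t+1})$.

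The coordinates $g_1,\dots,g_{t-1}$ are independent of these variables and of the rest of $a$. Averaging $\phi$ over them gives a function, bounded by $1$, of $r$ and of the projection of $a$ onto $\{v_1,\dots,v_{t-1}\}^\perp$. This space has dimension at least $n/2$, and $(v_t,v_{t+1})$ is a uniform orthonormal pair in it.

For $n\ge n_0$ we have $8(D+1)\le\sqrt n$ and $32(D+2)\le n$. Lemma 4 therefore gives
$$\mathbb E\big[(P_{t+1}[\phi]-P_t[\phi])^2\,\big|\,v_1,\dots,v_{t-1}\big]\le n^{1-7k}. \tag{10}$$

**One direction per round.** Fix the algorithm's random seed. Consider the ideal run in which each query $\phi$ of round $t$ receives the answer $P_t[\phi]$. By induction, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$.

For such a query, (10) applies at each of the levels $t,\dots,T$. By the triangle inequality, $P[\phi]-P_t[\phi]$ has conditional second moment at most $T^2n^{1-7k}$. The probability that some ideal answer has error greater than $n^{-k}$ is thus at most
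$$n^k\cdot n^{2k}\cdot T^2n^{1-7k}\le1/n.$$
Let the oracle return the ideal answer whenever it is valid, and the exact answer otherwise. The actual and ideal runs then coincide with probability at least $1-1/n$.

The ideal output $\hat x$ depends only on $v_1,\dots,v_T$. Given these, $v_{T+1}$ is uniform on the unit sphere of a space of dimension at least $n/2$. The event $\mathrm{dist}(\hat x,x)\le\rho^T/2$ requires $v_{T+1}$ to lie in one of two fixed balls of radius $1/2$. Each ball meets the sphere within a cap $\{v:v^Tu\ge1/2\}$, which has probability at most $8/n$ by Chebyshev's inequality.

So the relative error exceeds $\rho^T/3$ with probability at least $1-17/n$. By averaging, this holds for some fixed system $(v_j)$, with probability taken over the seed. Finally, $\rho^T/3\ge(cs/(k^3T))^T$. ∎

### 5.2 Proof of Corollary 2

We use the standard simulation of short messages by statistical queries [21]. For each sensor in the current round, query the probabilities of its $2^\ell$ possible messages. Choose a probability vector within $n^{-k}$ of the answers in every coordinate, and sample the message from it.

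This law is within $2^\ell n^{-k}$ of the true one in total variation. The result is a $(T,k)$-algorithm whose output law is within $1/4$ of the protocol's. Apply Theorem 2. ∎

## 6 Conclusions

An adversary must divide its outliers among the scales that the median visits. Median truncation with refitting exploits this constraint without knowing the scales. Up to a factor $1+o(1)$, no statistical query algorithm with polynomial resources uses fewer rounds.

We have not optimized $s_0$, and we do not know whether the term involving $n/m$ in Theorem 1 can be removed. The lower bounds concern access through approximate averages or short messages. They do not restrict an algorithm that collects all the raw measurements in one place.

# Appendix

## A Proofs of Regularity and Initialization

### A.1 Proof of Lemma 1

Let $a$ be Gaussian and put $g=a^Tu$. Jensen's inequality gives $\exp(\mathbb E[g^2\mid E]/4)\le\sqrt2/\mathbb P(E)$, which proves (R1). Property (R2) follows from $\mathbb P(|g|\le0.1)\le0.08$.

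The probability in (R3) is the angle between $x$ and $z$ divided by $\pi$. If $\|z-x\|<\|x\|$, this is at most $\|z-x\|/(2\|x\|)$. Otherwise (R3) is trivial.

Now let $\mu$ be the empirical measure. A $j\times n$ Gaussian matrix has norm at most $\sqrt j+\sqrt n+t$ except with probability $e^{-t^2/2}$ [22]. Take $t^2=4j\log(em/j)+2n$, and take a union bound over all sets of rows. Outside an event of probability $e^{-n}$,
$$\mu[(a^Tu)^2\mathbf 1_E]\le15\psi(\mu(E))+9n/m\qquad\text{for all }u,E.$$
This proves (R1).

A family of sets defined by a bounded number of polynomial inequalities of bounded degree, with $O(n)$ real parameters, has VC dimension $O(n)$ [23]. For such a family, the absolute and relative VC inequalities [24] give, with probability at least $1-Ce^{-n}$ and for all its members $E$,
$$|\mu(E)-\mathbb P(E)|\le C\sqrt{n/m},\qquad\mu(E)\le2\mathbb P(E)+C\psi(n/m). \tag{11}$$
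Apply (11) to the sets
$$\{(a^Tu)^2\le t\},\qquad\{(a^Tx)(a^Tz)\le0\},\qquad\{(a^Tx)^2\le9,\ (a^Tx)^2(a^Tu)^2>t\}.$$
The first family gives $\mu\{|a^Tu|\le0.1\}\le0.1$, and hence (R2). The second gives (R3). The third is used below. Let $\Omega$ be the intersection of all these events. ∎

### A.2 Proof of Lemma 2

Let $\|x\|=1$ and $f(t)=t\mathbf 1_{\{|t|\le9\}}$. Rotational invariance gives
$$\mathbb E[f((a^Tx)^2)aa^T]=\beta_1xx^T+\beta_2I,\qquad\beta_1=\mathbb E[(g^4-g^2)\mathbf 1_{\{|g|\le3\}}]>3/2.$$
Part (b) follows by applying (R1) to the outlier event.

For (a), write $o(1)$ for quantities that tend to zero uniformly as $s+n/m+\|w\|_\infty\to0$. By (11), the empirical distribution function of $(a_i^Tx)^2$ is within $o(1)$ of that of $\chi_1^2$. Hence $\lambda_0=1+o(1)$.

The weights $y_i\mathbf 1_{\{|y_i|\le9\lambda_0^2\}}$ and $f((a_i^Tx)^2)$ are bounded by $10$. They differ by at most $\|w\|_\infty$ unless $\eta_i\ne0$ or $(a_i^Tx)^2=9+o(1)$. These exceptions have empirical mass $o(1)$. By (R1),
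$$\big\|Y-\mu[f((a^Tx)^2)aa^T]\big\|=o(1).$$

For a unit vector $u$, put $F=f((a^Tx)^2)(a^Tu)^2$ and $L=(m/n)^{1/4}$. Integrating (11) over level sets gives
$$\big|\mu[\min(F,L)]-\mathbb E\min(F,L)\big|\le CL\sqrt{n/m}=o(1).$$
By Markov's inequality and (R1), $F\mathbf 1_{\{F>L\}}$ has integral $o(1)$ under both measures. Thus $\|Y-\beta_1xx^T-\beta_2I\|=o(1)$, and the Davis–Kahan theorem completes the proof. ∎

## B Supporting Proofs for the Lower Bound

### B.1 Proof of Lemma 3

Put $B=5\sqrt D$. Let $\nu$ be the density of $R$, and let $\gamma$ be the standard Gaussian density.

*Step 1: a weighted polynomial inequality.* We need a bound of Markov–Nikolskii type. The space $\mathcal W_D=\{p\gamma:\deg p\le D\}$ is spanned by the eigenfunctions of $-d^2/du^2+u^2$ with eigenvalues $1,3,\dots,2D+1$. Thus every $f\in\mathcal W_D$ satisfies, in Lebesgue norms,
$$\|f'\|_2^2+\|uf\|_2^2\le(2D+1)\|f\|_2^2.$$
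Together with $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ and $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, this gives
$$\|f\|_\infty\le(2D+1)^{1/4}\|f\|_2,\qquad\|f\|_2\le(2D+1)^{1/4}\|f\|_1.$$
Differentiation and multiplication by $u$ both map $\mathcal W_D$ into $\mathcal W_{D+1}$. Hence, for $i\in\{0,1\}$ and $j\ge0$,
$$\|u^{2j}f^{(i)}\|_\infty\le(2D+4j+3)^{j+(i+1)/2}\|f\|_1\le(5D)^{j+(i+1)/2}(j+1)^{j+1}\|f\|_1.$$
Divide by $B^{2j}j!$ and sum over $j$. The series converges because $e<5$, and we get
$$|f^{(i)}(u)|\le CD^{(i+1)/2}e^{-u^2/B^2}\|f\|_1.$$
Apply this in each variable to $F(u_1,u_2)=p(u_1,u_2)\gamma(u_1)\gamma(u_2)$, where $\deg p\le D$:
$$|\partial_1F(u_1,u_2)|\le CD^{3/2}e^{-(u_1^2+u_2^2)/B^2}\|F\|_1. \tag{12}$$

*Step 2: the size of the discrepancy.* Let $\zeta$ equal $R$ with probability $\beta$ and $g_2$ otherwise. Let $\mathcal V$ be the span of the functions $f(t)p(g)$ in Definition 2. For $H\in\mathcal V$, define
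$$\Lambda(H)=\mathbb E[H(g_1+\rho\zeta,g)-H(g_1,g)].$$
Put $F_t(u_1,u_2)=H(t,u_1,u_2)\gamma(u_1)\gamma(u_2)$ and $\delta_t(q,u)=F_t(t-\rho q,u)-F_t(t,u)$. A change of variables gives
$$\Lambda(H)=\iint\big[(1-\beta)\,\delta_t(u,u)+\beta\,\mathbb E\,\delta_t(R,u)\big]\,du\,dt.$$
Since $\rho\le1/2$, we have $(t-\vartheta\rho q)^2\ge t^2/2-q^2/4$ for $0\le\vartheta\le1$. So (12) yields
$$|\delta_t(q,u)|\le C\rho D^{3/2}\,|q|e^{q^2/(4B^2)}\,e^{-u^2/B^2}\,e^{-t^2/(2B^2)}\|F_t\|_1.$$
Both for $q=u$ and for $q=R$, integrating in $u$ (and averaging over $R$) contributes a factor $O(B^2)$. Also $e^{-t^2/(2B^2)}=\sqrt{2\pi}B\nu(t)$. Therefore
$$|\Lambda(H)|\le C_2\rho D^3\int\nu(t)\|F_t\|_1\,dt=C_2\rho D^3\,\mathbb E|H(R,g)|.$$
Choose $c_1\le\min\{1,1/(2C_2)\}$, so that $C_2\rho D^3\le\beta/2$.

*Step 3: cancelling the discrepancy.* By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a measurable $\chi$ with $|\chi|\le\beta/2$ such that
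$$\Lambda(H)=\mathbb E[\chi(R,g)H(R,g)]\qquad\text{for all }H\in\mathcal V.$$
Let $\bar\chi(g)=\int\chi(t,g)\nu(t)\,dt$. The functional $\Lambda$ vanishes on functions of $g$ alone, so $\bar\chi$ is orthogonal to all polynomials of degree at most $D$. Since $R$ and $g$ are independent, $\chi-\bar\chi$ also represents $\Lambda$ on $\mathcal V$.

Give $\tilde R$ the conditional density
$$\nu(t)\Big(1-\frac{1-\beta}\beta\big(\chi(t,g)-\bar\chi(g)\big)\Big).$$
It is nonnegative and integrates to $1$ for every $g$. For $H\in\mathcal V$,
$$\mathbb EH(r',g)-\mathbb EH(r,g)=\beta\,\mathbb E[H(\tilde R,g)-H(R,g)]+(1-\beta)\Lambda(H)=0.\qquad∎$$

### B.2 Proof of Lemma 4

Taking $p=1$ in Definition 2 shows that $r$ and $r'$ have a common law $\pi$. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^2$, and put
$$c_\alpha(t)=\mathbb E[h_\alpha(g)\mid r=t]-\mathbb E[h_\alpha(g)\mid r'=t].$$
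Then $\|c_\alpha\|_{L^2(\pi)}\le2$, and $c_\alpha=0$ for $|\alpha|\le D$. Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$. Norms and inner products of functions of $(t,a)$ refer to $L^2(\pi\otimes\gamma_N)$.

*Step 1: polynomial queries.* Suppose first that $\phi(t,a)$ is a polynomial in $a$ whose coefficients are bounded functions of $t$. Expanding its conditional expectation given $V^Ta$ in Hermite polynomials, we find
$$\Delta_V:=Q_V[\phi]-Q'_V[\phi]=\langle\phi,\Phi_V\rangle,\qquad\Phi_V(t,a)=\sum_{D<|\alpha|\le\deg\phi}c_\alpha(t)h_\alpha(V^Ta).$$
Let $V'$ be an independent copy of $V$, and put $M=V^TV'$ and $U=\|M\|$. Hermite components of different degrees are orthogonal. In degree $j$, the pairing between functions of $V^Ta$ and of $V'^Ta$ is given by $M^{\otimes j}$, which has norm $U^j$. There are $j+1$ indices of degree $j$, so
$$|\langle\Phi_V,\Phi_{V'}\rangle|\le4\sum_{j>D}(j+1)U^j\le4(D+2)\frac{U^{D+1}}{(1-U)^2}.$$
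Let $\Gamma$ be the expectation of the right side. It is unchanged by conditioning on $V$ or on $V'$. Using $2|\Delta_V\Delta_{V'}|\le\Delta_V^2+\Delta_{V'}^2$,
$$\mathbb E\Delta_V^2=\big\langle\phi,\mathbb E[\Delta_V\Phi_V]\big\rangle\le\|\phi\|\big(\Gamma\,\mathbb E\Delta_V^2\big)^{1/2}.$$
Hence
$$\mathbb E\Delta_V^2\le\Gamma\|\phi\|^2. \tag{13}$$

*Step 2: bounded queries.* The finite measure $\Pi=\pi\otimes\gamma_N+\mathbb E_VQ_V+\mathbb E_VQ'_V$ has $a$-marginal $3\gamma_N$. Polynomials are dense in $L^2(\gamma_N)$. So the functions of Step 1 approximate every indicator of a product set in $L^2(\Pi)$, and they are dense in that space. By Jensen's inequality, both sides of (13) are continuous in $L^2(\Pi)$. Thus (13) holds for every bounded measurable $\phi$.

*Step 3: bounding $\Gamma$.* Each of the four entries of $M$ is distributed as a coordinate of a uniform unit vector. For integers $p\ge1$,
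$$\mathbb EU^{2p}\le4^p\,\mathbb EM_{11}^{2p}\le4^p(2p-1)!!/N^p\le(4p/N)^p.$$
Also $1-U\ge\frac12\det(I-M^TM)$. This determinant is Wilks' statistic, distributed as a product of independent $\mathrm{Beta}(\frac{N-2}2,1)$ and $\mathrm{Beta}(\frac{N-3}2,1)$ variables [25, Section 8.4].

A $\mathrm{Beta}(q,1)$ variable has inverse fourth moment $q/(q-4)$, which is at most $2$ for $q\ge8$. Hence $\mathbb E(1-U)^{-4}\le64$. Cauchy–Schwarz gives
$$\Gamma\le32(D+2)\big(4(D+1)/N\big)^{(D+1)/2}.\qquad∎$$

## References

[1] H. Zhang, Y. Chi, Y. Liang. Median-truncated nonconvex approach for phase retrieval with outliers. arXiv:1603.03805.

[2] E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans. Inf. Theory*, 2015.

[3] Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *NIPS*, 2015.

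[4] G. Huang, S. Li, H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

[5] S. Das, J. Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.

[6] Z. Zheng, N. S. Aybat, S. Ma, L. Xue. Adaptive algorithms for robust phase retrieval. arXiv:2409.19162.

[7] J. Duchi, F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Information and Inference*, 2019.

[8] S. Kim, K. Lee. Robust phase retrieval by alternating minimization. arXiv:2404.15302.

[9] P. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 2006.

[10] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. *NIPS*, 2015.

[11] Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.

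[12] B. Mukhoty, G. Gopakumar, P. Jain, P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. arXiv:2006.14211.

[13] L. Peng, C. Kümmerle, R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846.

[14] A. Fekete. Asymptotically optimal algorithms for approximate agreement. *Distributed Computing*, 1990.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[16] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.

[17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[18] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.

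[19] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[20] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[21] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[23] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[24] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[25] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
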